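# RLC Circuits based Distributed Conditional Gradient Method with O(1/k) Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth convex optimization over a network in which every node has its own compact convex set in $\mathbb R^n$, accessible only through linear minimization. With one communication and one linear minimization per iteration, the method of Yu and Açıkmeşe converges at rate $O(1/\sqrt k)$. Under the same assumptions and with the same budget, we obtain the rate $O(\sqrt n/k)$ in both objective value and consensus error. The result extends to approximate oracles and composite local constraints. We also prove that our consensus bound is optimal among deterministic methods, up to an absolute constant, for all $k$ up to order $n^{3/2}/\ln n$.

## I. Introduction

The nodes of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ wish to solve

$$
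\begin{array}{ll}\text{minimize}&\sum_{i\in\mathcal V}f_i(x_i)\\ \text{subject to}&x_i=x_j\ \ \forall\{ij\}\in\mathcal E,\qquad x_i\in X_i\ \ \forall i\in\mathcal V,\end{array}\tag{1}
$$

by exchanging messages with their neighbors. The convex function $f_i$ and the convex set $X_i\subset\mathbb R^n$ are private to node $i$. If the nodes can project onto their sets, primal-dual methods solve (1) at rate $O(1/k)$ [1], [2]. For many sets, however, a projection costs far more than the *linear minimization oracle*

$$
\mathbf{lm}_i(c)\in\operatorname*{argmin}_{y\in X_i}\ \langle c,y\rangle \tag{2}
$$

used by conditional gradient methods [3].

When all the sets coincide, Wai et al. [4] reach the rate $O(1/k)$ with oracle (2) and two communications per iteration. For distinct sets, Yu and Açıkmeşe [5, Thm. 1] prove the rate $O(1/\sqrt k)$ for a method derived from RC circuits, which communicates once and calls (2) once per iteration. They leave open whether the gap between these rates can be closed, and whether RLC circuits lead to a better method.

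Other approaches do not close the gap. Homotopy, augmented Lagrangian and sliding methods [6]–[8] also use $O(1/\varepsilon^2)$ linear minimizations to reach accuracy $\varepsilon$. Faster rates are known under curvature conditions, combined with polyhedral sets [9] or a stronger oracle [10].

Cutting-plane methods [11], [12] can simulate a projection, but the known call counts are at least linear in $n$. Inside a primal-dual method they therefore give at best the rate $n/k$, which improves on $1/\sqrt k$ only for $k>n^2$. They can also be run on the whole problem from a central node. Convergence is then geometric, but the exponent deteriorates with the size of the network. We are led to the following question:

*How fast can a method converge on (1) if each iteration has one communication and one linear minimization?*

Our contributions are as follows.

1. Under the assumptions of [5], we give a deterministic method with rate $O(\sqrt n/k)$. It solves no auxiliary optimization problem, and its iterates are explicit convex combinations of oracle answers. If $k$ is fixed in advance, the rate is $O(\sqrt{\min\{k,n\}}/k)$.
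2. We obtain the same rate with approximate oracles and with composite local constraints.
3. We prove a matching lower bound on the consensus error for $k\le n^{3/2}/(10^3\ln n)$, even with unlimited communication. In particular, $O(1/k)$ with a dimension-free constant is impossible. For every $n$ and $k$, no bound of this form that is uniform over graphs decays faster than $1/k$.

We build on several earlier ideas. The network dynamics are those of the RLC method [1] and the Condat–Vũ splitting [2]. The capacitor bank of Section III adapts variable-metric rules from online inverse optimization. Normalized rank-one updates with a trace potential come from Cai et al. [13], and revoking old updates comes from Gupta et al. [14], who attain in polynomial time the $O(\sqrt n)$ regret first proved by Sakaue [15]. In those works every input points toward one hidden target. We need an energy inequality that also admits arbitrary currents from the network, and we prove it in full. Using oracle answers to cut both a primal variable and a direction variable appears in [12], and recovering solutions from cut weights appears in [16].

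Section II fixes notation. Sections III and IV give the algorithm and its rate, Section V treats composite constraints, and Section VI gives the lower bounds. Section VII concludes. All proofs are in the Appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

### A. Graph theory

Orient the edges of $\mathcal G$ arbitrarily, and let $\overline E$ be the $|\mathcal V|\times|\mathcal E|$ incidence matrix. Put $E=\overline E\otimes I_n$ and $L=EE^\top$. For a stacked vector $x=(x_i)_{i\in\mathcal V}$, the *consensus error* is

$$\|E^\top x\|=\Big(\sum_{\{ij\}\in\mathcal E}\|x_i-x_j\|^2\Big)^{1/2}.$$

Computing $Lx$ takes one communication, in which every node sends one vector of $\mathbb R^n$ to its neighbors.

### B. Convex analysis

For a closed convex set $C$, let $P_C$ be the projection onto $C$, and let $\operatorname{dist}(x,C)=\|x-P_C(x)\|$. The normal cone at $x\in C$ is $N_C(x)=\{u:\langle u,x'-x\rangle\le0\ \forall x'\in C\}$. If $u\in N_C(x)$, then for every $v$,

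$$
\langle u,v-x\rangle\le\|u\|\operatorname{dist}(v,C).\tag{3}
$$

A convex function $f$ is $\beta$-smooth if its gradient is $\beta$-Lipschitz. In that case, for all $v,v',x$,

$$
\langle\nabla f(v),v'-x\rangle\ge f(v')-f(x)-\tfrac\beta2\|v'-v\|^2.\tag{4}
$$

## III. Algorithm

Let $f(x)=\sum_if_i(x_i)$ and $X=\prod_iX_i$. Problem (1) asks to minimize $f$ over $X$ subject to $E^\top x=0$.

As in [1], view node $i$ as a pin with potential $v_i$. It is grounded through a capacitor and through a nonlinear resistor carrying the current $\nabla f_i(v_i)$. Every edge carries a resistor and an inductor in parallel. Enforcing $v_i\in X_i$ in this circuit would require a projection. We instead let $v_i$ leave $X_i$, and push it back whenever the oracle detects a violation. Pushes of fixed size make the potential chatter. To damp the chatter, we add a capacitor in the direction of each push.

A *capacitor bank* consists of a voltage vector $z$ and a list of capacitors, initially empty. The capacitor created at iteration $t$ has a direction $m^t$, an anchor $p^t$, a constant $\theta^t>0$ and a charge $q^t$. While it is *connected*,

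$$
q^t=\frac{\langle m^t,z-p^t\rangle}{12\theta^t}.
$$

At the first instant when $|q^t|=1$, it is disconnected permanently and keeps its charge. The capacitance matrix of the bank is

$$
A=I+\sum_{t\text{ connected}}\frac{m^t(m^t)^\top}{12\theta^t}.
$$

The bank supports two operations.

- **charge**$(g)$. Let $z$ follow $A\dot z=g$ for one unit of time. The path is piecewise linear, since $A$ changes only when a capacitor is disconnected.
- **cut**$(m^t)$, at iteration $t$, with $m^t\ne0$. Run charge$(-2m^t)$. With the resulting $z$ and $A$, set $p^t=z$, $\theta^t=\langle m^t,A^{-1}m^t\rangle$ and $q^t=0$. Connect the new capacitor if $\theta^t\ge\|m^t\|^2/t^2$. Otherwise it is never connected, and $q^t$ stays zero.

The *weight* of cut $t$ is $\lambda^t=2+q^t$. It may change in later iterations, but always lies in $[1,3]$.

Node $i$ knows a point $x_i^0\in X_i$ and a bound $D_i>0$ on the diameter of $X_i$. Define

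$$\ell_i(y)=(x_i^0-y,\ D_i)\in\mathbb R^{n+1}.$$

The node keeps a *primal bank* in $\mathbb R^n$, started at $v_i^0=x_i^0$, and a *dual bank* in $\mathbb R^{n+1}$, started at $0$. The positive parameters $\sigma,r,\alpha$ are specified in Section IV.

**Algorithm (RLC).** Set $u^0=u^{-1}=0$. At iteration $k=1,2,\dots$, every node $i$ does the following.

1. Compute its block $j_i^k$ of the current $j^k=\nabla f(v^{k-1})+E(2u^{k-1}-u^{k-2})$.
2. Apply charge$(-j_i^k/(2\sigma))$ to the primal bank. Call the resulting voltage $v_i^k$.
3. Apply charge$(\ell_i(v_i^k))$ to the dual bank. Call the resulting voltage $b_i^k$, and its first $n$ coordinates $c_i^k$.
4. Compute $y_i^k=\mathbf{lm}_i(c_i^k)$.
5. If $\langle\ell_i(y_i^k),b_i^k\rangle>0$, apply cut$(\ell_i(y_i^k))$ to the dual bank.
6. If $\langle c_i^k,y_i^k-v_i^k\rangle>0$, apply cut$(-\alpha c_i^k)$ to the primal bank.
7. Exchange $v_i^k$ with its neighbors, and update $u^k=u^{k-1}+rE^\top v^k$. The node needs only its own block of $Eu^k$.

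The iterate of node $i$ is

$$
x_i^k=\frac{\sum_t\lambda_i^t\,y_i^t}{\sum_t\lambda_i^t}.\tag{5}
$$

The sums run over the iterations $t\le k$ at which its dual bank was cut, with the weights as they stand after iteration $k$. If there are no such iterations, we set $x_i^k=x_i^0$. Thus $x^k\in X$ for all $k$.

**Remark 1.** As in [5], an iteration uses one gradient, one communication and one linear minimization per node. The additional local work is larger than in [5]. The banks and the iterate (5) require $O(n^2\ln(k+1))$ stored numbers, and as many arithmetic operations per iteration on average.

## IV. Convergence

The following are the assumptions of [5], with the diameter bound split by node.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected, with at least two nodes. Each $f_i:\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth. Each $X_i$ is convex and compact, with diameter at most $D_i$. We put $\delta=\sum_iD_i^2$.

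**Assumption 2.** There are $x^\star\in X$ and $u^\star$ with $E^\top x^\star=0$ and $-Eu^\star-\nabla f(x^\star)\in N_X(x^\star)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Choose any $\eta>0$ and $N\ge1$, and run (RLC) with*

$$
\sigma=2\beta+\eta\sqrt N,\qquad r=\frac{\sigma}{2\|L\|},\qquad\alpha=\frac1{48N}.
$$

*Then for every $k\ge1$ with $\min\{k,14(n+1)\}\le N$,*

$$
|f(x^k)-f(x^\star)|\le\frac{2\sigma\delta+20(G+\beta\sqrt\delta)\Lambda\sqrt N}{k},\qquad
\|E^\top x^k\|\le\frac{20\Lambda\sqrt{\|L\|N}}{k},
$$

*where $G=\|\nabla f(x^\star)\|+\sqrt{\|L\|}\,\|u^\star\|$ and $\Lambda=\sqrt\delta+10G/\eta$.*

With $N=14(n+1)$, both errors are $O(\sqrt n/k)$ at every iteration. For a prescribed horizon $k<14(n+1)$, the choice $N=k$ gives the rate $O(1/\sqrt k)$ of [5]. The sets may have empty interior, and they may meet in a single point.

As in [5], the oracle need not be exact. Call $y\in X_i$ an *$\epsilon$-optimal* answer to the query $c$ if $\langle c,y-x\rangle\le\epsilon$ for all $x\in X_i$.

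**Corollary 1.** *Theorem 1 holds unchanged if each $y_i^t$ is only $\epsilon_i^t$-optimal, provided that $\sum_{t\le k}\epsilon_i^t\le4ND_i^2$ for all $i$. For example, $\epsilon_i^t=2ND_i^2/t^2$ is allowed.*

## V. Distributed Optimization with Composite Local Constraints

Following [5, Sec. V], add to (1) the constraints $x_i\in Y_i$, where projection onto $Y_i$ is cheap. Let $Y=\prod_iY_i$. Algorithm **(RLC-co)** has one more multiplier, with $w^0=w^{-1}=0$. It replaces the current in step 1 by

$$
j^k=\nabla f(v^{k-1})+E(2u^{k-1}-u^{k-2})+2w^{k-1}-w^{k-2},
$$

and adds to step 7 the local update

$$
w^k=w^{k-1}+r\big(v^k-P_Y(v^k+w^{k-1}/r)\big).
$$

**Assumption 3.** Each $Y_i$ is closed and convex. There are $x^\star\in X\cap Y$, $u^\star$ and $w^\star\in N_Y(x^\star)$ with $E^\top x^\star=0$ and $-Eu^\star-\nabla f(x^\star)-w^\star\in N_X(x^\star)$.

The next result improves [5, Thm. 2] in the same way.

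**Theorem 2.** *Let Assumptions 1 and 3 hold, and put $\chi=\sqrt{\|L\|+1}$. Run (RLC-co) with $\sigma,\alpha$ as in Theorem 1 and $r=\sigma/(2\chi^2)$. Then for every $k\ge1$ with $\min\{k,14(n+1)\}\le N$,*

$$
|f(x^k)-f(x^\star)|\le\frac{2\sigma\delta+20(G+\beta\sqrt\delta)\Lambda\sqrt N}{k},\qquad
\left\|\begin{bmatrix}E^\top x^k\\x^k-P_Y(x^k)\end{bmatrix}\right\|\le\frac{20\chi\Lambda\sqrt N}{k},
$$

*where $G=\|\nabla f(x^\star)\|+\chi\|(u^\star,w^\star)\|$ and $\Lambda=\sqrt\delta+10G/\eta$.*

**Corollary 2.** *Theorem 2 holds unchanged with the approximate oracles of Corollary 1.*

## VI. Worst-Case Examples

Let $f=0$, and let the sets have a common point. Then Assumption 2 holds with $u^\star=0$, so $G=0$. Theorem 1 with $N=\min\{k,14(n+1)\}$ gives

$$
\|E^\top x^k\|\le106\,\frac{\sqrt{\|L\|\,\delta\min\{k,n\}}}{k}.\tag{6}
$$

Call a method *admissible* if it is deterministic, learns about $X_i$ only from $x_i^0$, $D_i$ and one call to $\mathbf{lm}_i$ per iteration, and returns $x^k\in X$. Its memory and computation are unrestricted. An instance includes the rule by which the oracles break ties.

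**Theorem 3.** *There is an absolute constant $n_0$ such that the following hold.*

*(a) Let $n\ge n_0$ and $1\le k\le n^{3/2}/(10^3\ln n)$. For every admissible method, even with unlimited communication, there is an instance on a path graph with $f=0$ and $\bigcap_iX_i\neq\emptyset$ for which*

$$
\|E^\top x^k\|\ge10^{-3}\,\frac{\sqrt{\|L\|\,\delta\min\{k,n\}}}{k}.
$$

*(b) Let $n,k\ge1$. For every admissible method with one communication per iteration, there is such an instance for which $\|E^\top x^k\|\ge\sqrt{\|L\|\delta}/(10k)$.*

So the rate of [5] is optimal until $k$ reaches the order of $n$. From there, at least up to order $n^{3/2}/\ln n$, the optimal rate is $\sqrt n/k$.

For $k\lesssim n$, part (a) is a variant of the known sparsity bound [17]. The new range is $k\gg n$. There we force the nodes to work one after another, each for order $n$ iterations. Hiding future information in nearly orthogonal vectors follows the lower bounds for parallel optimization [18], [19]. Part (b) is the usual propagation argument [20].

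## VII. Conclusion

One communication and one linear minimization per iteration suffice for $O(1/k)$ convergence with arbitrary private sets, and the factor $\sqrt n$ in our bound cannot be removed.

The method has costs that the method of [5] avoids. It stores matrices of order $n$, its parameters use $\beta$, $\|L\|$ and $D_i$, and its constants involve $\|\nabla f(x^\star)\|$. Our analysis assumes exact arithmetic, and we have not tested the method numerically. The lower bounds concern the consensus error of deterministic methods. We do not determine the optimal dependence on $n$ beyond $k\approx n^{3/2}/\ln n$.

## Appendix

We first analyze one bank, then one node, then the network. This proves Theorem 2 and Corollary 2 together with Theorem 1 and Corollary 1. Remark 1 and Theorem 3 come last. Until then, fix $k$ with $\min\{k,14(n+1)\}\le N$. Sums over $t$ run from $1$ to $k$ unless indicated otherwise.

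**Lemma 1.** *Start a bank of dimension at most $n+1$ at $z^0$. For $t=1,\dots,k$, apply charge$(g^t)$, call the resulting voltage $z^t$, and then apply cut$(m^t)$. The inputs are arbitrary. If $m^t=0$, the cut is skipped, and we put $p^t=z^t$, $\theta^t=q^t=0$ and $\lambda^t=2$. With the weights as they stand after step $k$,*

$$
p^k-z^0=\sum_t(g^t-\lambda^tm^t).\tag{7}
$$

*Moreover, for every $x$,*

$$
\begin{aligned}
&\sum_t\langle g^t-\lambda^tm^t,x-z^t\rangle+\tfrac14\sum_t\|z^t-z^{t-1}\|^2+\tfrac12\|p^k-z^k\|^2+\tfrac12\|p^k-x\|^2\\
&\qquad\le\tfrac12\|z^0-x\|^2+6N\max_t\|m^t\|^2.
\end{aligned}\tag{8}
$$

*Proof.* During any operation charge$(g)$, including those inside cuts,

$$g=A\dot z=\dot z+\sum_t\dot q^tm^t,$$

because $\dot q^t=0$ for capacitors that are not connected. Integrating over all operations gives $\sum_t(g^t-2m^t)=p^k-z^0+\sum_tq^tm^t$, which is (7).

Define the energy

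$$
W=\tfrac12\|z-x\|^2+\sum_t\big(6\theta^t(q^t)^2+q^t\langle m^t,p^t-x\rangle\big),
$$

summed over the capacitors created so far. Creating or disconnecting a capacitor does not change $W$. A connected capacitor satisfies $12\theta^tq^t+\langle m^t,p^t-x\rangle=\langle m^t,z-x\rangle$. Hence $\dot W=\langle g,z-x\rangle$ during charge$(g)$.

Suppose this operation moves the voltage from $a$ to $a'$ over the time interval $\tau\in[0,1]$. Let $\phi(\tau)=\langle g,\dot z\rangle=\langle g,A^{-1}g\rangle$. The function $\phi$ is nondecreasing, since $A$ only loses terms. Also $\phi=\langle\dot z,A\dot z\rangle\ge\|\dot z\|^2$. Therefore

$$\int_0^1\tau\phi\,d\tau\ge\tfrac12\int_0^1\phi\,d\tau\ge\tfrac12\|a'-a\|^2.$$

Integrating by parts, the operation changes $W$ by

$$
\langle g,a'-x\rangle-\int_0^1\tau\phi\,d\tau\le\langle g,a'-x\rangle-\tfrac12\|a'-a\|^2.
$$

Put $p^0=z^0$, and sum over all operations:

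$$
\begin{aligned}
&\tfrac12\|p^k-x\|^2-\tfrac12\|z^0-x\|^2+\sum_t6\theta^t(q^t)^2\\
&\quad\le\sum_t\Big(\langle g^t,z^t-x\rangle-\lambda^t\langle m^t,p^t-x\rangle-\tfrac12\|z^t-p^{t-1}\|^2-\tfrac12\|p^t-z^t\|^2\Big).
\end{aligned}
$$

We have $\frac12\|z^t-p^{t-1}\|^2+\frac12\|p^{t-1}-z^{t-1}\|^2\ge\frac14\|z^t-z^{t-1}\|^2$. So (8) follows once we show

$$
\sum_t\Big(\lambda^t\langle m^t,z^t-p^t\rangle-6\theta^t(q^t)^2\Big)\le6N\max_t\|m^t\|^2.\tag{9}
$$

During charge$(-2m^t)$, the quantity $\langle m^t,A^{-1}m^t\rangle$ is at most its final value $\theta^t$. Thus $0\le\langle m^t,z^t-p^t\rangle\le2\theta^t$, and term $t$ of (9) is at most $6\theta^t(1-(q^t)^2)$. This vanishes for capacitors that have been disconnected. It remains to show that the ratios $\theta^t/\|m^t\|^2$ of the other capacitors sum to at most $N$.

Each ratio is at most $1$, so their sum is at most $k$. The capacitors that were never connected contribute at most $\sum_tt^{-2}\le2$.

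Now list the capacitors that are still connected, in order of creation. Let $(m,\theta)$ be one of them. Let $B$ be the identity plus the rank-one terms of its predecessors in this list, and let $B^+=B+mm^\top/(12\theta)$. All these predecessors were connected when $\theta$ was computed, so

$$
\vartheta:=\langle m,B^{-1}m\rangle\ge\theta.\tag{10}
$$

Hence $B^+\succeq B+mm^\top/(12\vartheta)$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give

$$
\operatorname{tr}B^{-1}-\operatorname{tr}(B^+)^{-1}\ge\frac{\|B^{-1}m\|^2}{13\vartheta}\ge\frac{\vartheta}{13\|m\|^2}\ge\frac{\theta}{13\|m\|^2}.
$$

The left side telescopes from $\operatorname{tr}I\le n+1$. So all the ratios together sum to at most $\min\{k,13(n+1)+2\}\le N$. ∎

From now on we allow the approximate oracles of Corollary 1, and we write $\bar v=\frac1k\sum_tv^t$.

**Lemma 2.** *For both algorithms and every $x\in X$,*

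$$
\sum_t\langle j^t,v^t-x\rangle+\frac\sigma2\Big(\sum_t\|v^t-v^{t-1}\|^2+\|v^k-x\|^2\Big)+\frac{\sigma k^2\|x^k-\bar v\|^2}{192N}\le2\sigma\delta.
$$

*Proof.* Fix a node and drop its index. Put

$$
h^t=\max\{0,\langle c^t,y^t-v^t\rangle\},\qquad Z=12ND^2+\sum_th^t.
$$

*Dual bank.* Here $z^0=0$, $z^t=b^t$ and $g^t=\ell(v^t)$. Each $m^t$ is $\ell(y^t)$ or $0$, so $\|m^t\|^2\le2D^2$. By the test in step 5 and $\lambda^t\ge1$, we have $\lambda^t\langle m^t,b^t\rangle\ge\langle\ell(y^t),b^t\rangle$ in both cases. Hence

$$
\langle g^t-\lambda^tm^t,b^t\rangle\le\langle\ell(v^t)-\ell(y^t),b^t\rangle=\langle c^t,y^t-v^t\rangle\le h^t.
$$

Apply (8) with comparison point $0$, stopping at any step $t\le k$. It gives $\frac12\|p^t-b^t\|^2+\frac12\|p^t\|^2\le Z$. Consequently

$$
\|p^k\|^2\le2Z,\qquad\|c^t\|^2\le\|b^t\|^2\le4Z\quad(t\le k).\tag{11}
$$

Let $S\ge0$ be the denominator in (5). By (7), $p^k=(p',p'')$ with

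$$
p'=k(x^0-\bar v)-S(x^0-x^k),\qquad p''=(k-S)D.
$$

Thus $k(x^k-\bar v)=p'-p''(x^0-x^k)/D$. Since $\|x^0-x^k\|\le D$,

$$
k^2\|x^k-\bar v\|^2\le(\|p'\|+|p''|)^2\le2\|p^k\|^2\le4Z.\tag{12}
$$

*Primal bank.* Now $z^t=v^t$ and $g^t=-j^t/(2\sigma)$. If $h^t>0$, then $m^t=-\alpha c^t$, and the $\epsilon^t$-optimality of $y^t$ gives

$$
\lambda^t\langle m^t,v^t-x\rangle=\alpha\lambda^t\big(h^t+\langle c^t,x-y^t\rangle\big)\ge\alpha h^t-3\alpha\epsilon^t.
$$

If $h^t=0$, then $m^t=0$ and the same lower bound holds. Summing over $t$,

$$\sum_t\lambda^t\langle m^t,v^t-x\rangle\ge\alpha(Z-24ND^2)=\alpha Z-\tfrac12D^2.$$

By (11), $6N\max_t\|m^t\|^2\le24N\alpha^2Z=\alpha Z/2$. For this bank, $\frac12\|p^k-v^k\|^2+\frac12\|p^k-x\|^2\ge\frac14\|v^k-x\|^2$ and $\|v^0-x\|\le D$. So (8) yields

$$
\frac1{2\sigma}\sum_t\langle j^t,v^t-x\rangle+\frac14\sum_t\|v^t-v^{t-1}\|^2+\frac14\|v^k-x\|^2+\frac{Z}{96N}\le D^2.
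$$

Insert (12), multiply by $2\sigma$, and sum over the nodes. ∎

To treat both algorithms at once, we use the following notation.

| | $K$ | $C$ | $\mu^t$ | $\mu^\star$ |
|---|---|---|---|---|
| (RLC-co) | $x\mapsto(E^\top x,x)$ | $\{0\}\times Y$ | $(u^t,w^t)$ | $(u^\star,w^\star)$ |
| (RLC) | $E^\top$ | $\{0\}$ | $u^t$ | $u^\star$ |

In both cases, put $\chi=\|K\|$. Then $r\chi^2=\sigma/2$ and $G=\|\nabla f(x^\star)\|+\chi\|\mu^\star\|$. The updates read

$$
j^t=\nabla f(v^{t-1})+K^\top(2\mu^{t-1}-\mu^{t-2}),\qquad\mu^t=\mu^{t-1}+r(Kv^t-\pi^t),
$$

where $\pi^t=P_C(Kv^t+\mu^{t-1}/r)$. Define

$$
\xi=k\big(\operatorname{dist}(K\bar v,C)/\chi+\|x^k-\bar v\|\big).
$$

**Lemma 3.** *Under the assumptions of Theorem 1 or Theorem 2,*

$$
k\big(f(\bar v)-f(x^\star)\big)+\frac{\sigma\xi^2}{196N}\le2\sigma\delta.
$$

*Proof.* Put $\Delta^t=\mu^t-\mu^{t-1}$, $a^t=K(v^t-x^\star)$ and

$$Q=\sum_t\|v^t-v^{t-1}\|^2+\|v^k-x^\star\|^2.$$

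The definition of $\pi^t$ gives $\mu^t\in N_C(\pi^t)$. Since $Kx^\star\in C$, we get $\langle\mu^t,a^t\rangle\ge\langle\mu^t,Kv^t-\pi^t\rangle=\langle\mu^t,\Delta^t\rangle/r$. Therefore

$$
\sum_t\langle\mu^t,a^t\rangle\ge\frac1{2r}\Big(\|\mu^k\|^2+\sum_t\|\Delta^t\|^2\Big).
$$

Since $\Delta^0=0$, summation by parts and Young's inequality give

$$
\sum_t\langle\Delta^{t-1}-\Delta^t,a^t\rangle=\sum_{t<k}\langle\Delta^t,a^{t+1}-a^t\rangle-\langle\Delta^k,a^k\rangle\ge-\frac1{2r}\sum_t\|\Delta^t\|^2-\frac{r\chi^2}2Q.
$$

Add these two inequalities, noting that $2\mu^{t-1}-\mu^{t-2}=\mu^t+\Delta^{t-1}-\Delta^t$. Together with (4) and Jensen's inequality, this gives

$$
\sum_t\langle j^t,v^t-x^\star\rangle\ge k\big(f(\bar v)-f(x^\star)\big)+\frac{\|\mu^k\|^2}{2r}-\frac{\beta+r\chi^2}2Q.
$$

As $\beta+r\chi^2\le\sigma$, Lemma 2 with $x=x^\star$ implies

$$
k\big(f(\bar v)-f(x^\star)\big)+\frac{\|\mu^k\|^2}{2r}+\frac{\sigma k^2\|x^k-\bar v\|^2}{192N}\le2\sigma\delta.
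$$

We have $\mu^k=rk(K\bar v-\frac1k\sum_t\pi^t)$, and $C$ is convex. So the middle term is at least $\frac\sigma4(k\operatorname{dist}(K\bar v,C)/\chi)^2$. The claim follows from

$$\frac{a^2}4+\frac{b^2}{192N}\ge\frac{(a+b)^2}{4+192N}\ge\frac{(a+b)^2}{196N}.\qquad∎$$

*Proof of Theorems 1 and 2 and Corollaries 1 and 2.* By assumption, $\mu^\star\in N_C(Kx^\star)$ and $\nu:=-\nabla f(x^\star)-K^\top\mu^\star\in N_X(x^\star)$. Moreover, $\|\nu\|\le G$ and $\|\mu^\star\|\le G/\chi$. Convexity and (3) give, for every $v$,

$$
f(v)-f(x^\star)\ge-\langle\mu^\star,Kv-Kx^\star\rangle-\langle\nu,v-x^\star\rangle\ge-G\Big(\frac{\operatorname{dist}(Kv,C)}\chi+\operatorname{dist}(v,X)\Big).\tag{13}
$$

Taking $v=\bar v$ and using $x^k\in X$ gives $k(f(\bar v)-f(x^\star))\ge-G\xi$. By Lemma 3, $\xi^2\le392N\delta+196NG\xi/\sigma$. Since $\sigma\ge\eta\sqrt N$,

$$
\xi\le\sqrt{392N\delta}+196NG/\sigma\le20\Lambda\sqrt N.
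$$

The bound on the constraint violation now follows from

$$\operatorname{dist}(Kx^k,C)\le\operatorname{dist}(K\bar v,C)+\chi\|x^k-\bar v\|=\chi\xi/k.$$

Taking $v=x^k$ in (13) then gives $f(x^k)-f(x^\star)\ge-G\xi/k$. For the other direction, $\|\nabla f(x^k)\|\le G+\beta\sqrt\delta$, because $x^k,x^\star\in X$. Convexity and Lemma 3 give

$$
f(x^k)-f(x^\star)\le f(\bar v)-f(x^\star)+\langle\nabla f(x^k),x^k-\bar v\rangle\le\frac{2\sigma\delta+(G+\beta\sqrt\delta)\xi}k.\qquad∎
$$

*Proof of Remark 1.* Consider a bank at any time during the first $k$ iterations. Each connected capacitor contributes a term of norm at most $k^2/12$ to $A$, so $\det A\le(1+k^3)^{n+1}$. Add these terms in order of creation. By (10), each multiplies the determinant by $1+\vartheta/(12\theta)\ge13/12$. Hence only $O(n\ln(k+1))$ capacitors are connected at once. All other weights are final, and their terms in (5) can be kept in running sums.

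There are at most $2k$ charge operations and $k$ disconnections, so the voltage path has at most $3k$ linear pieces. Each piece needs one product with $A^{-1}$ and one scan of the connected capacitors. Each connection or disconnection needs one rank-one update of $A^{-1}$. ∎

*Proof of Theorem 3(a).* The symbols introduced here are local to this proof. We change the sign of the queries, so that the oracles maximize.

*Parameters.* Let $p=\lfloor n/3\rfloor$. Fix mutually orthogonal $p$-dimensional subspaces $U,W_0,W_1$ of $\mathbb R^n$, and write $W_j$ for $W_{j\bmod2}$. Put

$$
q=\min\{k+1,\lfloor p/4\rfloor\},\quad d=\Big\lceil\frac{k+1}q\Big\rceil,\quad\gamma=\frac1{\sqrt q},\quad\mu=\sqrt{\frac{20\ln n}p},\quad R_s=\gamma\mu(d+1-s).
$$

For large $n$ we have $d\le13\sqrt n/(10^3\ln n)$, $\mu^2\le61(\ln n)/n$ and $q\le n/12$. It follows that, for large $n$,

$$
2\mu^2d^2+\mu^2d\sqrt q\le\tfrac12,\qquad d+1\le q,\qquad dq\le4k,\qquad q\ge\tfrac1{13}\min\{k,n\}.\tag{14}
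$$

*A random adversary.* The graph is the path on nodes $0,\dots,d+1$, with $D_j=4$ for all $j$. We play $d$ stages of $q$ rounds each, with one query per node in each round. The first round has zero queries, and its answers are the starting points. The next $k$ rounds are the iterations of the method. Any remaining rounds have zero queries. We extend the method arbitrarily to inconsistent sequences of answers.

Fix a unit vector $a_0\in U$. At the start of stage $s\in\{1,\dots,d\}$, orthonormal vectors $a_0,\dots,a_{s-1}\in U$ have been chosen. Let $U_s$ be their orthogonal complement in $U$.

Suppose node $j$ asks the query $c$ during stage $s$. Let $v$ and $e$ be the normalized projections of $c$ onto $U_s$ and $W_j$, taken to be zero if the projection is zero. Append to the list of node $j$ the point

$$
y=\gamma\sum_{i<s}a_i+R_sv+\omega,\qquad\omega=\begin{cases}\mu e&\text{if }s<j,\\ \zeta&\text{if }s=j,\\0&\text{if }s>j.\end{cases}\tag{15}
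$$

Here $\zeta$ is a fresh random unit vector. It is uniform in the subspace of $W_j$ orthogonal to the earlier $\zeta$'s of node $j$ and to all queries of node $j$ in stage $j$ so far, including $c$. The answer to the query is the first point in the node's current list that maximizes $\langle c,\cdot\rangle$.

At the end of stage $s$, draw $a_s$ uniformly from the unit sphere of $U_s$. When $s=d$, draw it instead from the part of this sphere orthogonal to the output $x_{d+1}^k$, which is already determined. Every random vector is thus uniform on the unit sphere of a subspace of dimension at least $p/2$.

For $1\le j\le d$, let $b_j$ be $\gamma$ times the sum of the $q$ orthonormal vectors $\zeta$ of node $j$. It is a unit vector in $W_j$. Put $b_0=0$.

Finally, append $x^\star=\gamma\sum_{i\le d}a_i$ to every list. We regard it as a point of the form (15) with $s=d+1$ and $v=\omega=0$. Let $X_j$ be the convex hull of list $j$, so that $x^\star\in X_j\subset U\oplus W_j$. The three terms of (15) are orthogonal, and by (14) each has norm at most $1$. So every $X_j$ has diameter at most $4$.

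*A good outcome.* We claim that the following hold simultaneously with positive probability.

1. $|\langle v,a_i\rangle|\le\mu$ for every vector $v$ above and every $i$.
2. For $1\le j\le d$ and every $e$ formed at node $j$ before stage $j$, we have $|\langle e,b_j\rangle|\le\mu$, and $|\langle e,\zeta\rangle|\le\mu$ for each $\zeta$ of node $j$.

If $v$ is formed in a stage $s>i$, then $\langle v,a_i\rangle=0$. In every other case, $v$ or $e$ is determined before the random vectors it is paired with. A uniform unit vector $a$ in a subspace of dimension at least $p/2$ satisfies $\mathbb E\exp(t\langle h,a\rangle)\le\exp(t^2/p)$ whenever $\|h\|\le1$. By successive conditioning and $\gamma^2q=1$, the same bound holds for $\langle e,b_j\rangle$. So each inequality fails with probability at most $2\exp(-p\mu^2/4)=2n^{-5}$. There are at most $n^4$ inequalities, which proves the claim. Fix an outcome in which they all hold.

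*The answers are valid.* Let $y$ be created for the query $c$ in stage $s$. Let $y'$ be a later point in the same list, with data $s'\ge s$, $v'$ and $\omega'$. The $U$-component of $y'-y$ lies in $U_s$. If $v=0$, it is orthogonal to $c$. Otherwise, by property 1, its inner product with $v$ is at most

$$\gamma\mu(s'-s)+R_{s'}-R_s=0.$$

For the $W_j$-component there are three cases.

- If $s<j$ and $e\ne0$, then $\langle e,\omega'\rangle\le\mu=\langle e,\omega\rangle$, by (15) and property 2.
- If $e=0$, then $c$ is orthogonal to $W_j$.
- If $s\ge j$, then $\langle c,\omega\rangle=\langle c,\omega'\rangle=0$ by construction.

Hence $\langle c,y'\rangle\le\langle c,y\rangle$. Every answer is therefore the first maximizer in the *final* list. This rule is a fixed exact oracle for $X_j$, and the method, run on this instance, produces the same queries and outputs.

*The outputs disagree.* Put $u_j=a_j+b_j$ for $0\le j\le d$. Every point $y$ of list $0$ has $\langle u_0,y\rangle=\gamma$.

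Let $1\le j\le d$, and let $y$ be a point of list $j$ from stage $s$. Since $b_{j-1}$ is orthogonal to $U\oplus W_j$,

$$
\langle u_j-u_{j-1},y\rangle=-\gamma\mathbf 1_{\{s=j\}}+R_s\langle a_j-a_{j-1},v\rangle+\langle b_j,\omega\rangle.
$$

The last term equals $\gamma$ if $s=j$, and is at least $-\mu^2$ otherwise. The middle term is at least $-2\gamma\mu^2d$. So $\langle u_j-u_{j-1},\cdot\rangle\ge-2\gamma\mu^2d-\mu^2$ on all of $X_j$.

Also $\langle u_d,x_{d+1}^k\rangle=0$, by the choice of $a_d$ and because $b_d$ is orthogonal to $X_{d+1}$. Since $x^k\in X$, summation by parts and (14) give

$$
\sum_{j=0}^d\langle u_j,x_j^k-x_{j+1}^k\rangle\ge\gamma-d(2\gamma\mu^2d+\mu^2)\ge\frac\gamma2.
$$

We have $\sum_j\|u_j\|^2\le2(d+1)$, $\|L\|\le4$ and $\delta=16(d+2)$. By the Cauchy–Schwarz inequality and (14),

$$
\frac{\|E^\top x^k\|}{\sqrt{\|L\|\delta}}\ge\frac{\gamma}{16\sqrt{2(d+1)(d+2)}}\ge\frac{\sqrt q}{16\sqrt{12}\,dq}\ge\frac{\sqrt{\min\{k,n\}}}{64\sqrt{156}\,k}.
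$$

Finally, $64\sqrt{156}<10^3$. ∎

*Proof of Theorem 3(b).* Take the path on nodes $0,\dots,k+1$, with $D_j=2$, and fix a unit vector $e$. For $j\ge1$, let $X_j$ be the segment $[-e,e]$ and let $x_j^0=0$. Let $X_0$ be either $\{e\}$ or $\{-e\}$. After $k$ communications, the output of node $k+1$ does not depend on this choice. So $\|x_0^k-x_{k+1}^k\|\ge1$ for one of the two choices, and then $\|E^\top x^k\|\ge1/\sqrt{k+1}$. The claim follows from $\|L\|\delta\le16(k+2)$ and $4\sqrt{(k+1)(k+2)}\le10k$. ∎
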